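# Faint interactions make Hamiltonian structure learning harder than parameter learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the evolution time needed to learn every coefficient of a Hamiltonian to error $\varepsilon$ when most of its terms are weaker than $\varepsilon$. The structure learning algorithm of Bakshi, Liu, Moitra, and Tang pays for these faint terms through the *effective sparsity* $r$, although it need not report them. Can this cost be avoided?

We show that it cannot. Call a term *visible* if its strength exceeds $\varepsilon/2$. For every constant $\eta>0$, we prove the following.

1. Learning two-local Ising Hamiltonians with $O_\eta(1)$ visible terms per qubit takes time $\Omega(r^{1/4-\eta}/\varepsilon)$. On the same instances, $O(\log(n)/\varepsilon)$ suffices if the visible terms are named in advance.
2. Given time reversal, ancillas, and arbitrarily fast control, a Hamiltonian with at most $K$ visible terms can be learned in time $\tilde O((RK)^{1/4}/\varepsilon)$. Here $R\ge K$ bounds the effective sparsity summed over the whole system.
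3. For all $K\le R$, time $\Omega((RK)^{1/4}R^{-\eta}/\varepsilon)$ is necessary, already for $O(1/\eta)$-local Ising Hamiltonians.

The lower bounds allow all the resources in item 2. As an application, we rule out Heisenberg-limited structure learning under power-law decay, even with constantly many visible terms per qubit.

## 1 Introduction

This paper concerns the limits of Hamiltonian learning from real-time evolution. An unknown Hamiltonian $H=\sum_{a=1}^m\lambda_aE_a$ acts on $n$ qubits. The $E_a$ form a known list of distinct non-identity Pauli operators, such as all those of weight at most $k$. We may apply $e^{-iHt}$, and we want $\hat\lambda$ with $\|\hat\lambda-\lambda\|_\infty\le\varepsilon$. The cost is the total evolution time $T$.

For constant $k$, Bakshi, Liu, Moitra, and Tang [BLMT24] achieve $T=O(r\log(n)/\varepsilon)$ without knowing which terms occur. Here $r\ge1$ is a bound on the effective sparsity,

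$$\max_{i\in[n]}\ \sum_{a:\,i\in\operatorname{supp}(E_a)}\min(1,\lambda_a^2/\varepsilon^2).$$

They ask whether a dependence on $r$ is necessary, and what the best dependence is.

Two kinds of terms contribute to this sum. We call a term *visible* if $|\lambda_a|>\varepsilon/2$ and *faint* otherwise. It is known that having many visible terms makes learning expensive [ST26]. Zero is an acceptable estimate for every faint term, yet faint terms can account for almost all of $r$.

> **Question 1.** *Must a learner pay for interactions that it is not asked to report?*

If the visible terms are named in advance, reshaping [HTFS23] can average the others away. We call this task *parameter learning*. For Hamiltonians of bounded degree, [BLMT24] shows that structure learning achieves the same $O(\log(n)/\varepsilon)$ time. It is natural to hope that this survives when only the visible terms have bounded degree.

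> **Question 2.** *Is finding the visible terms harder than measuring them?*

Finally, one would like to know how the two kinds of terms trade off.

> **Question 3.** *What is the optimal evolution time, given the number of visible terms and the effective sparsity?*

### 1.1 Results

Our first theorem answers Questions 1 and 2 affirmatively. An *Ising Hamiltonian* is one whose terms are products of Pauli $Z$ operators. All our lower bounds allow adaptivity, ancillas, controlled and reversed evolution, and arbitrarily short time steps.

**Theorem 1.1 (Separation).** Fix $\eta>0$ and $0<\gamma\le1/2$, and let $1\le s\le r$ be integers. Consider the Ising Hamiltonians on the complete bipartite graph with $r+r$ qubits whose coefficients lie in $[0,\gamma\varepsilon]\cup\{3\varepsilon\}$ and which have at most $s$ visible terms on each qubit. They have effective sparsity at most $r$, and learning them requires

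$$T=\Omega_{\eta,\gamma}\Big(\frac{(rs)^{1/4}}{\varepsilon}\cdot r^{-\eta-\frac1{4s+4}}\Big).$$

If the visible terms are named, $O(s\log(n)/\varepsilon)$ forward evolution time suffices.

For a large constant $s$, the two bounds are nearly $r^{1/4}/\varepsilon$ and $\log(r)/\varepsilon$. A polynomial cost remains even when each faint term is polynomially smaller than $\varepsilon$.

**Theorem 1.2 (Very faint terms).** There is a constant $C$ such that the following holds for even $n$ and $C\log n\le r\le n/2$. Consider two-local Ising Hamiltonians with effective sparsity at most $r$, at most $\lceil\log n\rceil$ visible terms per qubit, and every faint coefficient at most $\varepsilon\sqrt{r/n}$ in magnitude. Learning them requires $T=\Omega((r/\log n)^{1/12}/\varepsilon)$.

We answer Question 3 in terms of totals over the system. The *total effective sparsity* of $H$ is $\sum_{a=1}^m\min(1,\lambda_a^2/\varepsilon^2)$.

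**Theorem 1.3 (Upper bound).** Let $1\le K\le R$ be known integers. Suppose $H$ has at most $K$ visible terms and total effective sparsity at most $R$, and that some bound on $\|\lambda\|_\infty$ is known. Given $e^{-iHt}$ for all real $t$, ancillas, and arbitrary known gates, we can learn $H$ with probability $1-\delta$ in time

$$T=O\Big(\frac{(RK)^{1/4}}{\varepsilon}\,\log^4(2R)\,\log^{3/2}\frac{2R}{\delta}\Big).$$

No locality is assumed.

**Theorem 1.4 (Lower bound).** Fix $\eta>0$ and let $k=\max(2,\lceil1/\eta\rceil)$. For all integers $1\le K\le R$, learning $k$-local Ising Hamiltonians on $k\lceil R^{1/k}\rceil$ qubits with at most $K$ visible terms and total effective sparsity at most $R$ requires

$$T=\Omega_\eta\big((RK)^{1/4}R^{-\eta}/\varepsilon\big).$$

So the worst-case cost is, up to the factor $R^\eta$ and logarithms, the geometric mean of $\sqrt K/\varepsilon$ and $\sqrt R/\varepsilon$. The new range is $K\ll R$, since Theorem 1.4 at $K=R$ is essentially due to [ST26].

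**Remark (On resources).** Theorem 1.3 optimizes evolution time alone. Unlike the algorithm of [BLMT24], it uses time reversal, about $m$ ancilla registers, and very short time steps.

**Corollary 1.5.** Fix $\eta>0$. There is a constant $s$ such that the following bounds hold for small $\varepsilon$, for two-local Hamiltonians on $\operatorname{poly}(1/\varepsilon)$ qubits with at most $s$ visible terms per qubit.

1. If the absolute values of the coefficients on each qubit sum to at most $1$, learning requires $T=\Omega(\varepsilon^{-5/4+\eta})$.
2. Under $\alpha$-power-law decay on a $d$-dimensional lattice, with constants $\alpha>d$, learning requires $T=\Omega(\varepsilon^{-1-d/(4\alpha)+\eta})$.

### 1.2 Technical overview

In this overview we set $\varepsilon=1$ and suppress small factors.

**Hiding visible terms among faint ones.** We draw $m$ Ising coefficients independently. Each is large with probability $p$ and faint otherwise. We adjust the faint values so that the first few moments do not depend on $p$. Let $F(p)$ be the probability that an algorithm names $K$ large terms. We show that $F$ grows off the real axis no faster than a polynomial of degree $nT^2$. Since $F$ has a zero of order $K$ at the origin and is large at $p=K/m$, it follows that $nT^2\gtrsim\sqrt{mK}$.

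**Replacing queries by prediction mistakes.** One short evolution depends on all $m$ coefficients, so there are no individual queries to count. Instead we look at the frequency vectors $\xi\in\mathbb R^m$ in the algorithm's outcome probabilities. They lie in $2T$ times the convex hull of $2^{n+1}$ sign vectors. Multiplicative weights can therefore predict the coordinates of $\xi$, one after another, with only $O(nT^2)$ significant mistakes.

A correctly predicted coordinate contributes almost nothing to the growth of $F$. Near frequency zero, the reason is moment matching. Elsewhere, the random faint value damps the amplitude by more than the large value can raise it. Thus only the mistakes count toward the degree.

**Reflecting about a large product state.** Our algorithm gives each term a register in the state

$$|0\rangle+\theta\big(x_a|1\rangle+x_a^2|2\rangle+\dots+x_a^\ell|\ell\rangle\big),$$

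where $x_a$ is its rescaled coefficient. For logarithmic $\ell$, essentially only the largest terms reach level $\ell$. The product of these states is determined by constraints *linear* in the $x_a$. This lets us reflect about it in polylogarithmic time, however many terms there are.

Raising $\theta$ from zero takes $\theta\sqrt R$ reflections, and amplifying level $\ell$ takes $1/\theta$. These balance at $R^{1/4}$. To find $K$ terms, we split the list into $K$ groups and run them together with overhead $\sqrt K$. The total is $\sqrt K(R/K)^{1/4}$.

### 1.3 Related work

| | Evolution time | Setting |
|---|---|---|
| [BLMT24] | $O(r\log(n)/\varepsilon)$ | local, forward evolution |
| [MFPT24, ACE+25, ST26] | $\tilde O(K/\varepsilon)$ | $K$ nonzero terms, forward evolution |
| [ST26] | $\Omega(K^{1/2-1/(2k)}/\varepsilon)$ | $K$ nonzero $k$-local terms |
| **Theorem 1.3** | $\tilde O((RK)^{1/4}/\varepsilon)$ | faint terms, time reversal |
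| **Theorem 1.4** | $\Omega((RK)^{1/4}R^{-\eta}/\varepsilon)$ | faint terms, constant locality |

**Lower bounds for Hamiltonian learning.** The closest result is due to Shin and Tong [ST26]. The table shows their $\ell_2$ bound converted to entrywise error. Its hardness comes from the many terms that must be estimated. Chen, Li, and Slote [CLS25] bound the number of interactions with the Hamiltonian, and obtain evolution-time bounds when short steps are forbidden. Escudero Gutiérrez, Lee, and Zur [ELZ26] rule out Heisenberg scaling for testing problems on nonlocal Hamiltonians without time reversal. We know of no earlier bound separating the search for the visible terms from their estimation.

**Query complexity.** The fourth root is a relative of the exponent $3/4$ for $k$-distinctness [Bel12, BKT18, Bel26]. Our levels are inspired by the stages of Belovs's algorithm. Those lower bounds do not apply directly, because they concern an oracle that reads one entry at a time.

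**Borrowed tools.** Moment matching is standard in statistics [WY19] and was used for Lindbladians in [LTW26]. The use of a zero of order $K$ comes from direct product theorems [KSW07], and the predictor is multiplicative weights [LW94]. The algorithm uses controlled evolution by twirling [OKSM24], Bell-basis access to coefficients [Zha24], spectral gap amplification [SB13], state preparation along a path [WA08], and term cancellation [DOS23, BLMT24].

### 1.4 Discussion

Our bounds match in terms of the totals $R$ and $K$, with locality a large constant. We leave three questions open.

1. What is the right exponent of the per-qubit parameter $r$ for two-local Hamiltonians with constantly many visible terms per qubit? We prove no matching upper bound for Theorem 1.1.
2. Does Theorem 1.3 hold with forward evolution only, or with constant time resolution?
3. What is the right exponent in Theorem 1.2?

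## 2 Background

Logarithms are natural unless a base is given. A *learner* must succeed with probability $2/3$ on every Hamiltonian in its class.

### 2.1 Algorithms

For the lower bounds, an algorithm is a finite decision tree. At each node it applies a quantum instrument with finitely many outcomes to the system and ancillas. It then applies $e^{-it\,C\otimes H}$, where $t$ is real and $C$ is a known Hermitian operator on the ancillas with $\|C\|\le1$. Its time $T$ bounds $\sum|t|$ along every branch. We may assume that this bound holds for every $H$, by stopping the algorithm when its budget runs out.

The hybrid argument shows that distinguishing $H=0$ from $H=3\varepsilon E_1$ takes time $\Omega(1/\varepsilon)$. This proves Theorems 1.1 and 1.4 when $r$ or $R$ is bounded, so we assume these parameters are large.

For Ising terms, let $v_x=(\langle x|E_a|x\rangle)_a\in\{\pm1\}^m$, and let $\mathcal C$ be the convex hull of the vectors $\pm v_x$, $x\in\{0,1\}^n$.

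**Fact 2.1.** Let $H=u\sum_ay_aE_a$ be Ising, with $u>0$. The probability of any output is a finite sum $f(y)=\sum_\xi c_\xi e^{i\langle\xi,y\rangle}$ with all $\xi\in2uT\,\mathcal C$. It lies in $[0,1]$ for every $y\in\mathbb R^m$.

*Proof.* The eigenspaces of $C\otimes H$ do not depend on $y$. On each one, a query multiplies by $e^{-itcu\langle v_x,y\rangle}$ for some $|c|\le1$. So amplitudes have frequencies in $uT\mathcal C$, and probabilities have frequencies in $2uT\mathcal C$. ∎

### 2.2 Fourier norms

If $g(\xi)=\int e^{i\xi y}\,d\kappa(y)$ for a finite complex measure $\kappa$ on $\mathbb R$, let $\|g\|$ be the total variation of $\kappa$. This norm is submultiplicative and translation invariant. For $f$ as in Fact 2.1, put

$$f[g_1,\dots,g_m]=\sum_\xi c_\xi\prod_ag_a(\xi_a).$$

This is the integral of $f$ against the product of the corresponding measures, so

$$|f[g_1,\dots,g_m]|\le\prod_a\|g_a\|.\tag{1}$$

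Fix a width $w>0$. The *local norm* $\|g\|_\omega$ is the infimum of $\|g'\|$ over all $g'$ that agree with $g$ on $[\omega-w,\omega+w]$. It is a submultiplicative seminorm.

The triangle $\Delta(\xi)=\max(0,1-|\xi|/w)$ has norm $1$, as it is the transform of the Fejér density. On $[-w,w]$ we have $\xi=w(\Delta(\xi-w)-\Delta(\xi+w))$. Since $e^{i\xi}-1=i\xi\int_0^1e^{it\xi}dt$, it follows that

$$\|e^{i\xi}-1\|_0\le2w.\tag{2}$$

## 3 Bounds on finding planted terms

Fix integers $2\le\ell<L$, and let $p_0=(6L)^{-\ell}$. Define the polynomials

$$h_j(z)=z^L-\sum_{i<j}\binom Li(z-1)^i,\qquad g_p(z)=\Big(\frac{1+z}2\Big)^\ell+p\,h_{\ell+1}(z).$$

The absolute values of the coefficients of $h_{\ell+1}-z^L$ sum to at most $\sum_{i\le\ell}(2L)^i\le(3L)^\ell$. Each coefficient of $((1+z)/2)^\ell$ is at least $2^{-\ell}$, and $g_p(1)=1$. So for $0\le p\le p_0$, the polynomial $g_p$ is the generating function of a distribution $\mu_p$ on $\{0,\dots,\ell\}\cup\{L\}$, with $\mu_p(L)=p$. We call an index *planted* if it receives the value $L$.

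All our lower bounds follow from the next lemma.

**Lemma 3.1 (Finding planted terms).** Let $E_1,\dots,E_m$ be Ising terms on $n$ qubits. Let $M=p_0m$, and let $K$ be a positive integer with $M\ge10^6K$. Draw $y\sim\mu_{K/m}^{\otimes m}$ and set $H=\frac{3\varepsilon}L\sum_ay_aE_a$. Suppose an algorithm outputs $K$ distinct indices that are all planted with probability at least $1/9$. Then

$$T\ge\frac{(MK)^{1/4}}{2160\,\varepsilon\sqrt{n\log(17m^2)}}\Big(\frac KM\Big)^{\frac1{2\ell+2}}.$$

### 3.1 Predicting frequencies

A *history* is a sequence of pairs $(a_i,\sigma_i)\in[m]\times\{\pm1\}$.

**Lemma 3.2.** For $W>0$, there is a rule assigning to each history and index a prediction in $[-W,W]$, with the following property. Given a history of length $j$, let $\omega_i$ be the prediction for $a_i$ from its first $i-1$ pairs. If some $\xi\in W\mathcal C$ satisfies $\sigma_i(\xi_{a_i}-\omega_i)\ge w$ for all $i\le j$, then $j\le q:=3nW^2/w^2$.

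*Proof.* Let $\beta=w/W$. After $j$ pairs, give each of the $2^{n+1}$ vectors $v=\pm v_x$ the weight $\exp(\beta\sum_{i\le j}\sigma_iv_{a_i})$, and let $Z_j$ be the average weight. For index $a$, predict $W$ times the weighted mean of $v_a$. Hoeffding's lemma gives

$$\log Z_j\le\sum_{i\le j}\big(\beta\sigma_i\omega_i/W+\beta^2/2\big).$$

Since $\xi/W$ is a convex combination of the vectors, the largest weight gives

$$\log Z_j\ge\sum_{i\le j}\beta\sigma_i\xi_{a_i}/W-(n+1)\log2.$$

Subtracting yields $j\beta^2/2\le(n+1)\log2$, which implies the claim. ∎

We use this to replace the norms in (1) by local norms.

**Lemma 3.3.** Let $f$ be as in Fact 2.1, with frequencies in $W\mathcal C$, where $0<W\le mw$. Let $0<\zeta\le1/2$. Suppose $\|g_a\|\le2$ and $\|g_a\|_\omega\le1+\zeta$ for all $a$ and $\omega$. Then

$$|f[g_1,\dots,g_m]|\le e^{2\zeta m}(17m^2)^q.$$

*Proof.* Choose $g^0_{a,\omega}$ of norm at most $1+2\zeta$ that agrees with $g_a$ on $[\omega-w,\omega+w]$. Define

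$$g^\pm_{a,\omega}(\xi)=\big(g_a(\xi)-g^0_{a,\omega}(\xi)\big)\sum_{j=1}^{2m}\Delta\big(\pm(\xi-\omega)-jw\big).$$

The sum equals $1$ when $w\le\pm(\xi-\omega)\le2mw$, and equals $0$ when $\pm(\xi-\omega)\le0$. Therefore:

- $g_a=g^0_{a,\omega}+g^+_{a,\omega}+g^-_{a,\omega}$ on $[-W,W]$ whenever $|\omega|\le W$;
- $g^\pm_{a,\omega}(\xi)=0$ unless $\pm(\xi-\omega)\ge w$;
- $\|g^\pm_{a,\omega}\|\le8m$.

For $\sigma\in\{0,+,-\}^m$, let $\omega_a$ be the prediction for $a$ from the history of pairs $(b,\sigma_b)$ with $b<a$ and $\sigma_b\ne0$. It depends only on $\sigma_1,\dots,\sigma_{a-1}$. Summing over $\sigma_m$, then $\sigma_{m-1}$, and so on, we get

$$\prod_ag_a(\xi_a)=\sum_\sigma\prod_ag^{\sigma_a}_{a,\omega_a}(\xi_a)\qquad\text{for }\xi\in W\mathcal C.$$

By Lemma 3.2, a summand vanishes on all of $W\mathcal C$ if $\sigma$ has more than $q$ nonzero entries. Applying (1) to the remaining summands gives the bound

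$$(1+2\zeta)^m\sum_{j\le q}\binom mj(16m)^j\le e^{2\zeta m}(17m^2)^q.\qquad∎$$

### 3.2 Local norms of the planted distribution

We now regard $g_p$ as a function of $\xi$ through $z=e^{i\xi}$, and we allow $p$ to be complex.

**Lemma 3.4.** For $|p|\le p_0$, we have $\|g_p\|\le2$, and $\|g_p\|_\omega\le1+p_0(10Lw)^{\ell+1}$ for every $\omega$.

*Proof.* Let $b=|\sin(\omega/2)|$. By (2), $\|z-1\|_\omega\le2(b+w)$ and $\|\sin(\xi/2)\|_0\le w$. Write $(1+z)/2=e^{i\xi/2}\cos(\xi/2)$ and expand the cosine about $\omega$ with the addition formula. This gives

$$\Big\|\frac{1+z}2\Big\|_\omega\le\min\big(1,\ \sqrt{1-b^2}+bw\big).\tag{3}$$

The same bound holds for the $\ell$th power. Next, Taylor's theorem gives

$$h_j(z)=j\binom Lj(z-1)^j\int_0^1(1-t)^{j-1}(1-t+tz)^{L-j}\,dt,$$

so $\|h_j\|_\omega\le\binom Lj\|z-1\|_\omega^j$ for $1\le j\le L$. We apply this with $j=\ell+1$. We also apply it with $j=\ell$ in the identity $h_{\ell+1}=h_\ell-\binom L\ell(z-1)^\ell$, using $2\binom L\ell\le L^\ell$. The result is

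$$\|h_{\ell+1}\|_\omega\le\min\big((2L(b+w))^{\ell+1},\ (2L(b+w))^\ell\big).\tag{4}$$

The second argument also gives $\|h_{\ell+1}\|\le(2L)^\ell$, so $\|g_p\|\le2$.

If $b<4w$, the first bounds in (3) and (4) prove the claim. If $b\ge4w$, the second bounds give

$$\|g_p\|_\omega\le1-b^2/4+(6L)^{-\ell}(5Lb/2)^\ell\le1,$$

because $\ell\ge2$ and $b\le1$. ∎

### 3.3 Polynomials with a zero of high order

**Lemma 3.5.** Let $F$ be a polynomial divisible by $p^K$, and let $D\ge K$. Suppose $|F|\le1$ on $[0,p_0]$ and $|F|\le e^D$ on the disk $|p|\le p_0$. Then for $p\in[0,p_0]$,

$$|F(p)|\le\Big(\frac{eD}K\sqrt{p/p_0}\Big)^{2K}.$$

*Proof.* Let $\Phi(\theta)=F(p_0\theta^2)$. On the upper half of the unit disk, the function $\frac2\pi\arg\frac{1+\theta}{1-\theta}$ is harmonic. It equals $0$ on the diameter and $1$ on the arc, and it is at most $\frac4\pi\arctan|\theta|\le2|\theta|$. Since $\log|\Phi|$ is subharmonic and $\Phi$ is even, $|\Phi(\theta)|\le e^{2D|\theta|}$ on the whole disk.

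The maximum principle for $\Phi(\theta)/\theta^{2K}$ on $|\theta|\le K/D$ proves the claim when $\sqrt{p/p_0}\le K/D$. Otherwise the claimed bound exceeds $1$. ∎

### 3.4 Proof of Lemma 3.1

Set $W=6\varepsilon T/L$, which we may assume is positive. Choose $w$ and $\zeta$ by

$$(10Lw)^{\ell+1}=\tfrac1{54}\sqrt{K/M},\qquad\zeta=p_0(10Lw)^{\ell+1}.$$

Since $\ell\ge2$, we have $Lw\ge\frac1{40}(K/M)^{1/(2\ell+2)}$. It therefore suffices to prove

$$W\ge\frac{w\,(MK)^{1/4}}{9\sqrt{n\log(17m^2)}}.\tag{5}$$

This is immediate if $W>mw$, so assume $W\le mw$.

Let $f_S(y)$ be the probability that the algorithm outputs the set $S$. Its success probability under $\mu_p^{\otimes m}$ is

$$F(p)=p^K\sum_{|S|=K}f_S[g_1^S,\dots,g_m^S],$$

where $g_a^S=e^{iL\xi}$ for $a\in S$ and $g_a^S=g_p$ otherwise. This is a polynomial divisible by $p^K$, with values in $[0,1]$ on $[0,p_0]$.

We have $\binom mKp_0^K\le(eM/K)^K$. Lemmas 3.3 and 3.4 then give $|F|\le e^D$ on $|p|\le p_0$, where

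$$D=K\log(eM/K)+2\zeta m+q\log(17m^2).$$

By Lemma 3.5,

$$1/9\le F(K/m)\le\big(eD/\sqrt{MK}\big)^{2K},$$

so $D\ge\sqrt{MK}/9$. The first term of $D$ is at most $\sqrt{MK}/27$, because $M\ge10^6K$. The second equals $\sqrt{MK}/27$. Hence $q\log(17m^2)\ge\sqrt{MK}/27$, which is (5). ∎

## 4 Finding a large term in a group

In this section we may apply $e^{-iHt}$ for all real $t$.

### 4.1 Simulating operators linear in the coefficients

**Lemma 4.1.** Let $\Gamma_0$ be a known Hermitian operator on a work register. Let $B_1,\dots,B_m$ be known operators on it with $\sum_aB_aB_a^\dagger\preceq\beta^2I$. Evolution under $\Gamma_0+\sum_a\lambda_a(B_a+B_a^\dagger)$ for time $t\ge0$ can be implemented to any accuracy with evolution time $4\beta t$.

*Proof.* By rescaling, take $\beta=1$. Say that an operator has *cost* $c$ if it is a known operator plus $\sum_jc_jU_j(H\otimes I)U_j^\dagger$, with known unitaries $U_j$ and real $c_j$ satisfying $\sum_j|c_j|\le c$. The Lie product formula simulates such an operator to any accuracy using evolution time $c$ per unit time.

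The average of $PHP$ over all Paulis $P$ is zero. Controlling $P$ on a flag qubit shows that $|0\rangle\langle0|\otimes H$ and $|1\rangle\langle1|\otimes H$ have cost $1$. So $Z\otimes H$ and $X\otimes H$ have cost $2$.

Let $|\Omega\rangle$ be maximally entangled between the system and a reference. The vectors $|\Omega\rangle$ and $E_a|\Omega\rangle$ are orthonormal. We can therefore define isometries on the work register by

$$V_0\psi=|\Omega\rangle\psi,\qquad V_1\psi=\sum_aE_a|\Omega\rangle\otimes B_a^\dagger\psi+|\Omega\rangle\otimes\Big(I-\sum_aB_aB_a^\dagger\Big)^{1/2}\psi.$$

They satisfy $V_1^\dagger HV_0=\sum_a\lambda_aB_a$. For the isometry $V=(|0\rangle V_0+|1\rangle V_1)/\sqrt2$, it follows that

$$V^\dagger(2X\otimes H)V=\sum_a\lambda_a(B_a+B_a^\dagger).$$

Average $2X\otimes H$ with its conjugate by the reflection $2VV^\dagger-I$, and add $V\Gamma_0V^\dagger$. The result has cost $4$, preserves the range of $V$, and acts there as required. ∎

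The simulation error can be made arbitrarily small at no cost, so we ignore it below.

Suppose we hold an estimate with $\|\lambda-\hat\lambda\|_\infty\le\Lambda$, and put $x_a=(\lambda_a-\hat\lambda_a)/\Lambda\in[-1,1]$. A *routine on a group* $\mathcal G\subseteq[m]$ alternates known operations with evolutions under operators of the form

$$\Gamma_0+\sum_{a\in\mathcal G}x_a(B_a+B_a^\dagger),\qquad\sum_{a\in\mathcal G}B_aB_a^\dagger\preceq I.$$

The lengths of these evolutions are fixed in advance, and their sum is the routine's *duration*.

**Corollary 4.2.** Consider $N$ routines on disjoint groups, with a common schedule of duration $t$. They can be run together with evolution time $4t\sqrt N/\Lambda$.

*Proof.* Give the routines separate registers, absorb $\hat\lambda$ into $\Gamma_0$, and apply Lemma 4.1 with $\beta=\sqrt N/\Lambda$. ∎

### 4.2 Reflecting about a product state

Fix an integer $\ell\ge7$, unrelated to the one in Section 3. For $0\le\theta\le1$, let $\Psi_\theta$ be the unit vector proportional to

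$$\bigotimes_{a\in\mathcal G}\Big(|0\rangle+\theta\sum_{j=1}^\ell x_a^j|j\rangle\Big).$$

A *selective phase* on a subspace multiplies that subspace by a chosen phase and fixes its orthogonal complement.

**Lemma 4.3.** A selective phase on $\Psi_\theta$ can be implemented to error $\kappa<1$ by a routine of duration $O(\ell\log(2/\kappa))$.

*Proof.* On $\mathbb C^{\ell+1}$, define

$$J=\theta|1\rangle\langle0|+\sum_{j=1}^{\ell-1}|j+1\rangle\langle j|,\qquad\Pi=I-|0\rangle\langle0|.$$

On register $a$, let $A_a=\Pi-x_aJ=\Pi(I-x_aJ)$. Its kernel is spanned by $(I-x_aJ)^{-1}|0\rangle$, which is the $a$th factor of $\Psi_\theta$. Since $\|J\|\le1$ and $J^{\ell+1}=0$, this inverse has norm at most $\ell+1$. Thus $A_aA_a^\dagger\succeq\Pi/(\ell+1)^2$.

The operators $A_a^\dagger A_a$ act on different registers. Their sum therefore has kernel spanned by $\Psi_\theta$ and spectral gap at least $(\ell+1)^{-2}$.

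Add a pointer register with basis $|*\rangle$ and $|a\rangle$ for $a\in\mathcal G$, and let

$$\Gamma=\sum_{a\in\mathcal G}\big(|a\rangle\langle*|\otimes A_a+|*\rangle\langle a|\otimes A_a^\dagger\big).$$

This has the permitted form with $B_a=-|a\rangle\langle*|\otimes J_a$, since

$$\sum_aB_aB_a^\dagger=\sum_a|a\rangle\langle a|\otimes J_aJ_a^\dagger\preceq I.$$

The controlled version of $\Gamma$ has this form too. Moreover,

$$\Gamma^2|*\rangle\psi=|*\rangle\sum_aA_a^\dagger A_a\psi.$$

So $\Gamma$ annihilates $|*\rangle\Psi_\theta$. For $\psi\perp\Psi_\theta$, the vector $|*\rangle\psi$ is supported on eigenvalues of magnitude at least $1/(\ell+1)$.

We have $\|\Gamma\|\le2\sqrt m$. Phase estimation of $e^{-i\Gamma/(2\sqrt m)}$ separates the two cases to error $O(\kappa)$ using $O(\ell\sqrt m\log(2/\kappa))$ controlled applications. Apply the phase and undo the estimation. ∎

### 4.3 Amplifying the top level

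We use fixed-point search in the following form.

**Fact 4.4 [YLC14].** Let $\psi$ be a unit vector, $P$ a projector with $\|P\psi\|\ge\alpha$, and $0<\kappa<1$. A sequence of $O(\alpha^{-1}\log(2/\kappa))$ selective phases on $\psi$ and on the range of $P$ maps $\psi$ to within $\kappa$ of $P\psi/\|P\psi\|$, up to a global phase. The sequence depends only on $\alpha$ and $\kappa$.

**Lemma 4.5.** For $1\le\rho\le4^{\ell+1}$, there is a routine of duration $O(\ell^3\rho^{1/4})$ that outputs at most one index and has the following guarantee. If

$$\sum_{b\in\mathcal G}x_b^2\le\rho\quad\text{and}\quad\sum_{b\in\mathcal G}x_b^{2\ell}\le9,\tag{6}$$

then each $a\in\mathcal G$ with $|x_a|\ge1-1/\ell$ is output with probability at least $1/500$.

*Proof.* Let $\theta_*=(20\ell)^{-1/2}\rho^{-1/4}$. We first prepare $\Psi_{\theta_*}$ from the known state $\Psi_0$.

Put $c_b^2=\sum_{j=1}^\ell x_b^{2j}\le\ell x_b^2$. The $b$th factors of $\Psi_\theta$ and $\Psi_{\theta'}$ make an angle $|\arctan\theta c_b-\arctan\theta'c_b|$. Hence

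$$|\langle\Psi_\theta,\Psi_{\theta'}\rangle|^2\ge1-(\theta-\theta')^2\ell\rho.$$

Divide $[0,\theta_*]$ into $O(\rho^{1/4})$ steps of length at most $(2\ell\rho)^{-1/2}$. Consecutive states have squared overlap at least $1/2$. Fact 4.4 carries out all the steps with total error $10^{-4}$, using $O(\ell\rho^{1/4})$ selective phases.

In $\Psi_{\theta_*}$, the odds that register $b$ is at level $\ell$ are

$$o_b=\frac{\theta_*^2x_b^{2\ell}}{1+\theta_*^2\sum_{1\le j<\ell}x_b^{2j}}\in\big[\tfrac12\theta_*^2x_b^{2\ell},\ \theta_*^2x_b^{2\ell}\big].$$

The probability that no register is at level $\ell$ is $P_0\ge1-\sum_bo_b\ge1/2$. The probability that $b$ alone is there equals $o_bP_0$.

Suppose $|x_a|\ge1-1/\ell$. Then $x_a^{2\ell}\ge1/16$, so $o_a\ge\theta_*^2/32$. The event that exactly one register is at level $\ell$ thus has probability at least $\theta_*^2/64$. Given this event, that register is $a$ with probability $o_a/\sum_bo_b\ge1/288$.

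Amplify the event to error $10^{-4}$ with $O(1/\theta_*)$ selective phases, measure, and output the index. Altogether we use $O(\ell\rho^{1/4})$ selective phases. By Lemma 4.3, duration $O(\ell^2)$ for each keeps their combined error below $10^{-4}$. The success probability is at least $1/288-6\cdot10^{-4}>1/500$. ∎

## 5 Algorithm and proofs of the main theorems

### 5.1 Proof of Theorem 1.3

Set

$$\ell=\max(7,\lceil\log_4R\rceil+1),\qquad\rho=9R/K,\qquad\Lambda_j=\varepsilon(1-1/\ell)^{-j},\qquad\delta_j=\frac{\delta}{2j^2}.$$

Choose $j_0$ so that $\Lambda_{j_0}$ is at least the known bound on $\|\lambda\|_\infty$.

> **Algorithm.** Start with $\hat\lambda=0$. For $j=j_0,\dots,1$, set $\Lambda=\Lambda_j$ and do the following.
>
> 1. Assign the terms independently and uniformly to $K$ groups. Run Lemma 4.5 on all groups together.
> 2. Repeat step 1 a total of $O(\log(K/\delta_j))$ times, and collect the outputs in a list $\mathcal L$.
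> 3. For each $a\in\mathcal L$, obtain $\tilde x_a$ with $|\tilde x_a-x_a|\le1/10$.
> 4. For each $a\in\mathcal L$ with $|\tilde x_a|\ge3/4$, add $\Lambda\tilde x_a$ to $\hat\lambda_a$.

We claim that at the start of round $j$, we have $\|\lambda-\hat\lambda\|_\infty\le\Lambda_j$ and $\hat\lambda$ is supported on visible terms. This holds for $j_0$. Assume it for $j$.

Every faint term has $|x_a|\le|\lambda_a|/\varepsilon\le1/2$. Consequently,

$$\sum_bx_b^2\le K+R\le2R,\qquad\sum_bx_b^{2\ell}\le K+4^{1-\ell}R\le2K.$$

Fix $a$ with $|x_a|\ge1-1/\ell$. Such terms are visible, so there are at most $K$ of them. The other members of the group of $a$ contribute at most $2R/K$ and $2$ in expectation to the sums in (6). By Markov's inequality, (6) holds for this group with probability at least $1/2$. So step 1 finds $a$ with probability at least $1/1000$, and $\mathcal L$ contains all such terms with probability $1-\delta_j/2$.

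For step 3, make each listed term its own group and take $B_a=Z/2$ on one qubit. Evolving $|+\rangle$ for duration $1/2$ and measuring $Y$ gives an outcome with mean $\sin x_a$. With $O(\log(K/\delta_j))$ repetitions, all estimates are accurate with probability $1-\delta_j/2$.

An updated term has $|x_a|\ge0.65$, so it is visible, and its new error is at most $\Lambda/10$. Every term with $|x_a|\ge1-1/\ell\ge6/7$ is updated. This proves the claim for $j-1$. After the last round the error is at most $\Lambda_0=\varepsilon$, with probability at least $1-\sum_j\delta_j\ge1-\delta$.

By Corollary 4.2, round $j$ uses evolution time

$$O\Big(\frac{\sqrt K\,\ell^3\rho^{1/4}\log(K/\delta_j)+\sqrt{|\mathcal L|}\,\log(K/\delta_j)}{\Lambda_j}\Big)=O\Big(\frac{\ell^3(RK)^{1/4}\log^{3/2}(K/\delta_j)}{\Lambda_j}\Big).$$

Summing over $j$ gives $O(\ell^4(RK)^{1/4}\log^{3/2}(K\ell/\delta)/\varepsilon)$, as required. ∎

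### 5.2 Proofs of the lower bounds

In each application of Lemma 3.1 we take $L\ge6\ell$. Planted coefficients then equal $3\varepsilon$, and all others are at most $3\varepsilon\ell/L\le\varepsilon/2$. An accurate estimate ranks every planted term above every other term.

Suppose that, with probability at least $1/6$, the random Hamiltonian lies in the promised class and has at least $K$ planted terms. Outputting the learner's $K$ largest estimates then succeeds with probability at least $1/9$, so Lemma 3.1 applies.

A binomial variable with integer mean is at least its mean with probability at least $1/2$ [KB80]. It therefore suffices to show that the Hamiltonian leaves the class with probability at most $1/3$. On the complete bipartite graph with $\nu+\nu$ qubits, where $m=\nu^2$, a union bound gives

$$\Pr[\text{some qubit has more than }s\text{ planted terms}]\le2\nu\Big(\frac{eK}{\nu(s+1)}\Big)^{s+1}.\tag{7}$$

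**Proof of Theorem 1.1.** Take $\nu=r$, choose $\ell\ge2$ with $1/(\ell+1)\le\eta/2$, and let $L=\lceil3\ell/\gamma\rceil$. Set

$$K=\lfloor c_0\,s\,r^{1-1/(s+1)}\rfloor,\qquad c_0=10^{-6}p_0.$$

For large $r$, we have $1\le K\le10^{-6}M$, and (7) is at most $1/3$. Since $M=p_0r^2$ and $n=2r$, Lemma 3.1 gives

$$\varepsilon T=\Omega\big(K^{1/4}r^{-1/(\ell+1)}/\sqrt{\log r}\big),$$

which implies the stated bound.

For parameter learning we use reshaping [HTFS23]. The visible graph is bipartite, so it splits into $s$ matchings. For one matching, consider the group generated by $X_iX_j$ on matched pairs and $X_i$ on unmatched qubits. Averaging $H$ over this group retains exactly the matched terms. All the conjugates commute, so forward evolution implements the average exactly, with no overhead in time.

Prepare $|+\rangle|0\rangle$ on each pair, evolve for time $1/(6\varepsilon)$, and measure $Y$ on the first qubit. The mean is $\sin(\lambda_a/(3\varepsilon))$. Hence $O(\log n)$ repetitions per matching estimate all visible coefficients to error $\varepsilon$. ∎

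**Proof of Theorem 1.2.** Take

$$\nu=n/2,\quad\ell=2,\quad L=\lceil12\sqrt{\nu/r}\rceil,\quad s=\lceil\log n\rceil,\quad K=\lfloor\nu s/20\rfloor.$$

Faint coefficients are at most $\frac\varepsilon2\sqrt{r/\nu}$. The bound (7) is at most $1/3$. Outside that event, the effective sparsity is at most $s+r/4\le r$.

We have $M=\nu^2/(36L^2)=\Theta(\nu r)$, so $M\ge10^6K$ when $C$ is large. Lemma 3.1 gives

$$\varepsilon T=\Omega\Big(\sqrt{\frac K{n\log n}}\,(M/K)^{1/12}\Big)=\Omega\big((r/\log n)^{1/12}\big).\qquad∎$$

**Proof of Theorem 1.4.** Divide the qubits into $k$ equal parts. Choose $m=R$ distinct Ising terms, each acting on one qubit of every part. The total effective sparsity is then at most $R$.

Choose $\ell\ge2$ with $1/(2\ell+2)\le\eta/4$, and let $L=6\ell$. We apply Lemma 3.1 with

$$K'=\min\big(\max(1,\lfloor(K+1)/3\rfloor),\ \lfloor10^{-6}M\rfloor\big)$$

in place of $K$. For large $R$, we have $K'=\Omega_\eta(K)$.

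If $K\ge2$, Markov's inequality shows that more than $K$ terms are planted with probability at most $1/3$. If $K=1$, exactly one term is planted with probability at least $1/e>1/6$. In both cases the lemma applies and gives

$$\varepsilon T=\Omega_\eta\big((RK)^{1/4}R^{-1/(2k)-\eta/4}/\sqrt{\log R}\big),$$

which implies the stated bound. ∎

### 5.3 Application to bounded local norm and power-law decay

For two-local Hamiltonians, $\alpha$-power-law decay in the sense of [BLMT24] has two requirements. The absolute values of the coefficients on a pair $i,j$ sum to at most $\operatorname{dist}(i,j)^{-\alpha}$, and those on a single qubit sum to at most $1$.

**Proof of Corollary 1.5.** Apply Theorem 1.1 with $\gamma=1/2$, with $\eta/2$ in place of $\eta$, and with a constant $s\ge1/\eta$. This gives $T=\Omega(r^{1/4-\eta}/\varepsilon)$.

For the first claim, take $r=\lfloor1/(3\varepsilon)\rfloor$. The coefficients on each qubit sum to at most $3\varepsilon r\le1$.

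For the second claim, take $r=\lfloor\frac12d^{-d}(3\varepsilon)^{-d/\alpha}\rfloor$ and place the $2r$ qubits in a smallest lattice cube. All distances between them are at most $d(2r)^{1/d}\le(3\varepsilon)^{-1/\alpha}$, so coefficients of size $3\varepsilon$ are allowed. Also $3\varepsilon r\le1$, because $\alpha>d$. ∎
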